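# Decentralized Markov Chain Gradient Descent with One Function Value per Sample: The Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order decentralized Markov chain gradient descent evaluates the loss twice at the same sample, which is impossible when the chain moves between evaluations. This paper determines the complexity of smooth nonconvex optimization when each node sees one function value per step of its chain. Besides the dimension and the mixing time, the answer involves the smallest eigenvalues of the autocovariance matrices of the value noise. A simple decentralized method attains it. In high dimension, a lower bound for all adaptive randomized algorithms matches it up to constants for a broad class of rational noise spectra, and for every spectrum bounded away from zero once the tolerance is small. One consequence is that Markov samples can be polynomially better than independent ones. In dimension $n$, independent samples require $\Theta(n^2\epsilon^{-6})$ evaluations, a suitably slow diffusive chain requires $\Theta(n\epsilon^{-5})$, and smoother chains reach the two-point rate $\Theta(n\epsilon^{-4})$.

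## I. Introduction

Many learning systems draw data from a process that they can observe but cannot pause. Let $m$ agents on a connected graph seek a stationary point of

$$f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\Pi_i}F_i(x;\xi),\qquad x\in\mathbb R^n. \tag{1}$$

The samples of agent $i$ follow a Markov chain $\xi^1(i),\xi^2(i),\dots$ with stationary distribution $\Pi_i$.

Sun and Li [1] proposed decentralized Markov chain gradient descent (DMGD) for this problem. They argued that an agent should use its whole trajectory instead of discarding states to imitate independent sampling. Their zeroth-order method replaces the gradient by

$$\frac n\delta\big(F_i(x+\delta\mathbf h;\xi^t(i))-F_i(x;\xi^t(i))\big)\mathbf h, \tag{2}$$

with $\mathbf h$ a random unit vector. Two issues remain.

**Frozen samples.** Formula (2) needs two values at one state. If the state changes in between, the change in the loss is multiplied by $n/\delta$ and can dominate all other errors.

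**Dependence counted only as a cost.** The rates in [1] worsen as mixing slows. Yet consecutive states of a slow chain are similar, which is what (2) requires. A bound in terms of the mixing time alone cannot express this benefit.

We ask for the exact balance between these two effects, over all algorithms.

### A. Prior Art

**Markov chain gradient descent.** First-order methods are analyzed in [1]–[5]. With mixing time $\tau$, the standard nonconvex rate is $\tau\epsilon^{-4}$. In least squares with general Markov noise, discarding samples is already minimax optimal up to logarithms [6].

The closest zeroth-order work is by Prokhorov et al. [7]. For strongly convex problems they obtain upper and lower bounds in which dimension and mixing time enter as $n+\tau$ with two-point feedback, and as $n(n+\tau)$ with one-point feedback. In their bounds, slow mixing can be harmless but is never helpful.

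**Zeroth-order optimization.** Spherical smoothing and its symmetric version are analyzed in [8], [9]. For nonconvex problems, the known rates are $n\epsilon^{-4}$ with two-point feedback [10] and $n^2\epsilon^{-6}$ with noisy single values [11]. Differences of successive observations appear in residual feedback [12], and alternating probes appear in [13]. Putting a probe at frequencies where the noise is weak is a classical principle of input design [14]. Our algorithm combines these ideas.

**Lower bounds.** Shamir [15] proved quadratic dependence on the dimension for noisy strongly convex problems. Nonconvex lower bounds use the randomly rotated chains of Carmon et al. [16] and Arjevani et al. [17]. Xia and Yuan [18] recently proved an $\Omega(n\epsilon^{-4})$ bound, even with sample reuse. We know of no earlier lower bound of order $n^2\epsilon^{-6}$, including for independent noise.

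### B. Our contributions

Let $f$ be $L$-smooth with initial gap $\Delta$, and let $\sigma^2$ bound the gradient variance. Let $\lambda(\ell)$ be the smallest eigenvalue of the $\ell\times\ell$ autocovariance matrix that bounds the value noise. Define

$$K_\epsilon:=\frac{L\Delta}{\epsilon^2},\qquad \mathcal N(\ell):=n\ell+\frac{\sigma^2}{\epsilon^2}\big(\tau+n\min\{\ell,\tau\}\big)+\frac{n^2L^2\lambda(\ell)}{\epsilon^4},\qquad \mathcal N_*:=\min_{\ell\ge1}\mathcal N(\ell). \tag{3}$$

Under the conditions of Section IV, the optimal number of samples per node is

$$\Theta\big(K_\epsilon\,\mathcal N_*/m\big).$$

Theorem 1 gives the upper bound. Theorem 2, the main result, gives the lower bound. At small tolerance the complexity is proportional to the *minimum* of the noise spectrum and does not involve the mixing time (Corollary 1). The same proofs determine the optimal rate for the two-point oracle of [1] (Proposition 1).

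**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the sum of absolute values. A power series is identified with its coefficient sequence, and $*$ is convolution. The positive constants $c,C$ may change between occurrences. They are absolute, except that in the lower bound they may depend on the order $q$ of Definition 2. Throughout, $n\ge2$ and $K_\epsilon\ge1$.

## II. One-Point Decentralized Markov Chain Gradient Descent

### A. Preliminaries

**Oracle:** At step $t$, node $i$ chooses one point $x$ and observes the number $F_i(x;\xi^t(i))$. Its chain then moves, independently of the query. The aim is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Every step is counted, whether or not its sample is used.

**Markov chain:** A kernel $H$ with stationary distribution $\Pi$ *mixes in time* $\tau\in\{1,2,\dots\}$ if
$$\sup_\xi\|H^\tau(\xi,\cdot)-\Pi\|_{TV}\le1/4.$$
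The distance after $k$ steps is then at most $2^{-\lfloor k/\tau\rfloor}$.

**Noise spectrum:** Let $S\ge0$ be an even integrable function on $[-\pi,\pi]$ with positive integral. For $w\in\mathbb R^\ell$ put

$$\mathcal V(w):=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_t w_te^{\mathrm it\omega}\Big|^2S(\omega)\,d\omega=w^\top\Gamma_\ell w,\qquad \lambda(\ell):=\lambda_{\min}(\Gamma_\ell).$$

Here $\Gamma_\ell$ is the Toeplitz covariance matrix of $S$. The numbers $\lambda(\ell)$ are positive and decrease to $\operatorname{ess\,inf}S$ [19].

### B. Algorithmic Development

**Definition 1.** A *pattern* is a vector $w\in\mathbb R^r$ with $\sum_tw_t=0$ and $\|w\|_1=1$.

In one *frame*, a node draws a fresh $\mathbf h$ uniformly from the unit sphere and uses $r$ consecutive steps to compute

$$g=\frac n\delta\,\mathbf h\sum_{t=1}^r w_tF_i\big(x+\delta\operatorname{sgn}(w_t)\mathbf h;\xi^t(i)\big). \tag{4}$$

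Without noise, (4) is a central difference for every pattern. The pattern is therefore free to filter the noise. For each $\ell$, Lemma 3 supplies one with

$$r\le4\ell,\qquad \|w\|^2\le9/\ell,\qquad \mathcal V(w)\le9\lambda(\ell)/\ell. \tag{5}$$

**Algorithm 1 (One-point DMGD).** Take a pattern $w$ and an integer $J$. Set $x^0=0$ and $\delta=\epsilon/(11L)$. For $k=0,\dots,\lceil44K_\epsilon\rceil-1$:

1. Let the chains run for $\tau\lceil\log_2 8m\rceil$ steps.
2. Each node computes (4) at $x^k$ in $J$ consecutive frames.
3. The nodes compute the average $\hat g^k$ of all $mJ$ estimates along a breadth-first spanning tree.
4. Each node sets $x^{k+1}=x^k-\delta\hat g^k/\|\hat g^k\|$, with $0/0:=0$.

The output is $x^k$ for a uniformly random index $k$ of the loop.

### C. Key Challenge of Proving Optimality

An arbitrary algorithm may choose its probes adaptively, overlap them, and predict the noise from the past. We must show that none of this improves on a fixed pattern by more than a constant.

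There is also a geometric obstacle. The hard function of [16] lives in a ball of radius of order $\sqrt{K_\epsilon}$, measured in gradient steps. A probe of that length amplifies the signal while additive noise stays the same, so the direct argument loses a factor $K_\epsilon$.

We therefore add a second variable on which the signal saturates at constant radius. Each link of the hard function opens only when this variable points along a new random key. The same variable serves all links, so every key can have $\lfloor n/2\rfloor$ coordinates.

## III. Convergence Analysis of One-Point DMGD

**Assumption 1.** The $f_i$ are continuously differentiable, $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. For all $x$, $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 2.** The chains are independent and time-homogeneous, and each mixes in time $\tau$.

**Assumption 3.** Each $F_i(\cdot;\xi)$ is continuously differentiable. Under $\Pi_i$ and for all $x$, $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

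**Assumption 4.** For all $i$, $x$ and finite real sequences $w$, the stationary chain satisfies $\operatorname{Var}\big(\sum_tw_tF_i(x;\xi^t(i))\big)\le\mathcal V(w)$.

Assumption 4 says that the loss at a fixed point has spectral density at most $S$. The chains need not be finite, reversible, or started in stationarity. For independent chains, the finite-state assumptions of [1] imply Assumptions 1–3, with $\sigma$ and $\zeta$ at most the gradient bound used there.

**Theorem 1.** *Let Assumptions 1–4 hold, let $m\le n$, and fix $\ell\ge1$. Run Algorithm 1 with a pattern satisfying (5) and*
$$J=\Big\lceil C\,\frac{\mathcal N(\ell)+n\ell\zeta^2/\epsilon^2}{m\ell}\Big\rceil .$$
*Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, and the number of steps is*

$$O\Big(K_\epsilon\Big[\frac{\mathcal N(\ell)+n\ell\zeta^2/\epsilon^2}{m}+\tau\ln 2m\Big]\Big). \tag{6}$$

*The number of communication rounds is $O(K_\epsilon)$ times the diameter of the graph.*

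A longer pattern suppresses more value noise, since $\lambda(\ell)$ decreases. It also holds one direction for longer, which accounts for the terms $n\ell$ and $n\min\{\ell,\tau\}$ in (3).

## IV. Optimality of One-Point DMGD

Let $T^*(\tau,S)$ be the least number of steps in which some algorithm achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 1–4 with $\zeta=0$. The algorithm may be adaptive and randomized. It may know all parameters, query anywhere, and communicate without limit.

**Definition 2.** The spectrum $S$ has *type* $(q,\tau)$, where $q\ge0$, if

$$S(\omega)=s_0\prod_{j=1}^q\frac{|1-\beta_je^{\mathrm i\omega}|^2}{|1-\alpha_je^{\mathrm i\omega}|^2},\qquad |\alpha_j|\le1-\frac1\tau,\quad|\beta_j|\le1,\quad|1-\beta_j|\ge\frac1\tau .$$

Here $s_0>0$, and both lists are closed under conjugation.

These are spectra of autoregressive moving-average processes with memory of order at most $\tau$. They may vanish at nonzero frequencies.

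**Theorem 2.** *Let $S$ have type $(q,\tau)$, with $S(0)\ge\tau\sigma^2\epsilon^2/(nL^2)$. There are $c,C>0$, depending only on $q$, such that if*

$$K_\epsilon\ge C,\qquad n\ge C\max\{m,\;K_\epsilon\ln(K_\epsilon\mathcal N_*)\},\qquad \mathcal N_*\ge Cm\tau, \tag{7}$$

*then*

$$T^*\big((q+1)\tau,S\big)\ge c\,K_\epsilon\,\mathcal N_*/m. \tag{8}$$

*In the hard instances, all nodes have the same loss and the same finite, irreducible, aperiodic transition matrix.*

Replacing $\tau$ by $(q+1)\tau$ multiplies (3) by at most $q+1$. Hence, if also $\mathcal N_*\ge m\tau\ln2m$, Theorems 1 and 2 agree up to constants depending only on $q$. Both conditions on $\mathcal N_*/m$ hold when $m\ln2m\le c\sigma^2/\epsilon^2$.

The condition on $S(0)$ leaves room under $S$ for the value fluctuations caused by gradient noise. It is vacuous for $\sigma=0$ and holds for all small $\epsilon$.

**Corollary 1.** *Let $S$ be any spectrum with $s_*:=\operatorname{ess\,inf}S>0$, and fix $L,\Delta,\sigma,\tau,m$. For all sufficiently small $\epsilon$ and all $n\ge CK_\epsilon\ln K_\epsilon$,*

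$$T^*(\tau,S)=\Theta\Big(\frac{L^3\Delta\,n^2s_*}{m\,\epsilon^6}\Big),$$

*with absolute constants.*

## V. Analysis with Two-Point Feedback

Now allow two evaluations at each state, as in (2). Put
$$\mathcal N_{\rm two}:=n+(n+\tau)\sigma^2/\epsilon^2 .$$

**Proposition 1.** *Consider two-point feedback under Assumptions 1–3, with $m\le n$. The bound (6) holds with $\ell=1$ and $\mathcal N_{\rm two}$ in place of $\mathcal N(1)$. If (7) holds with $\mathcal N_{\rm two}$ in place of $\mathcal N_*$, every algorithm needs $cK_\epsilon\mathcal N_{\rm two}/m$ steps on some instance with $\zeta=0$.*

For $\zeta\le\sigma$, the leading term is thus $(n+\tau)\epsilon^{-4}/m$. The zeroth-order rate stated in [1] corresponds to at least $n^6\epsilon^{-4}$ steps.

## VI. Examples

Take $L=\Delta=\sigma=1$, $m\ln2m\le c\epsilon^{-2}$ and $n\ge C\epsilon^{-2}\ln(n\tau/\epsilon)$. Each spectrum below has total variance of order one.

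| Value noise | $S(\omega)$ | Optimal total number of samples |
|---|---|---|
| Independent | $1$ | $n^2\epsilon^{-6}$ |
| Autoregressive, order $q\ge1$ | $\tau^{1-2q}\lvert1-(1-\frac1\tau)e^{\mathrm i\omega}\rvert^{-2q}$ | $(n+\tau)\epsilon^{-4}+n^2\tau^{1-2q}\epsilon^{-6}$ |
| Two-term moving average | $\lvert1+e^{\mathrm i\omega}\rvert^2$ | $n\epsilon^{-4}+n^{4/3}\epsilon^{-10/3}$ |

In the second row, $\lambda(\ell)\ge\min S\ge4^{-q}\tau^{1-2q}$. The coefficients of $(1-(1-1/\tau)X)^q$ show that $\lambda(q+1)\le\tau^{1-2q}$. In the third row, $\lambda(\ell)=2-2\cos\frac\pi{\ell+1}$, and the best $\ell$ has order $(n/\epsilon^4)^{1/3}$.

**The fastest chain is not the best.** For $q=1$, the complexity is minimized at $\tau\asymp n/\epsilon$, where it is $n\epsilon^{-5}$. This beats the optimal complexity for independent samples by the factor $n/\epsilon$, even if each independent sample costs only one step.

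The upper bound here needs little structure. With $w=(\frac12,-\frac12)$, the proof uses only $\mathbb E|F_i(x;\xi^2)-F_i(x;\xi^1)|^2=O(1/\tau)$ in place of Assumption 4. This holds if the loss is Lipschitz in the sample and the chain takes steps of length $O(\tau^{-1/2})$.

**One value can be as good as two.** For $q=2$ and $(n/\epsilon^2)^{1/3}\le\tau\le n$, the complexity is $n\epsilon^{-4}$, the optimal rate for two-point feedback with independent samples.

## VII. Proofs

### A. Technical lemmas

**Lemma 1.** *If a stationary chain mixes in time $\tau$ and the $\varphi_t$ are centered vector-valued functions, then*
$$\mathbb E\Big\|\sum_t\varphi_t(\xi^t)\Big\|^2\le14\tau\sum_t\mathbb E\|\varphi_t(\xi^t)\|^2 .$$

**Lemma 2.** *Let $\mathbf h$ and $\mathbf u$ be uniform on the unit sphere and the unit ball. For continuously differentiable $\varphi$, put $\varphi^\pm(\mathbf h)=\frac12(\varphi(x+\delta\mathbf h)\pm\varphi(x-\delta\mathbf h))$. Then*
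$$\mathbb E\big[\tfrac n\delta\varphi^-(\mathbf h)\mathbf h\big]=\mathbb E\nabla\varphi(x+\delta\mathbf u),\qquad \mathbb E\big(\tfrac n\delta\varphi^-(\mathbf h)\big)^2\le2n\,\mathbb E\|\nabla\varphi(x+\delta\mathbf h)\|^2 .$$

**Lemma 3.** *For every $\ell$, some pattern satisfies (5).*

For $S$ of type $(q,\tau)$, let $D(X)=\frac1\tau\sum_{j=0}^{\tau-1}X^j$ and define

$$p(X)=\sqrt{s_0}\prod_j\frac{1-\beta_jX}{1-\alpha_jX},\qquad \tilde p(X)=\frac{p(X)}{2^{q+1}}\prod_j(1-\alpha_j^\tau X^\tau),\qquad \chi(X)=D(X)^{q+1}\prod_j\frac{1-\beta_jX}{1-\beta_j}.$$

Both $\tilde p$ and $\chi$ are real polynomials of degree less than $(q+1)\tau$.

**Lemma 4.** *(a) We have $\sum_j\chi_j=1$, $\|\chi\|_1\le3^q$ and $\|\chi\|^2\le9^q/\tau$. Moreover,*
$$|\chi(e^{\mathrm i\omega})|^2\le9^qS(\omega)/S(0),\qquad|\tilde p(e^{\mathrm i\omega})|^2\le S(\omega)/4 .$$

*(b) For every $\ell$ there is a subspace $\mathcal A\subset\mathbb R^\ell$ of codimension at most $2q$ with the following property. Pad $b\in\mathbb R^N$ with zeros and cut it into blocks of length $\ell$. Call $b$ admissible if every block lies in $\mathcal A$. For each admissible $b$ there is $\eta\in\mathbb R^N$ with*
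$$\sum_{j=1}^t\tilde p_{t-j}\eta_j=b_t\quad(1\le t\le N),\qquad\|\eta\|^2\le C\|b\|^2/\lambda(\ell).$$

### B. Proofs of Lemmas 1–4

*Lemma 1.* The operator $H^k-\Pi$ has norm at most $2$ on $L^1(\Pi)$ and at most $2\cdot2^{-\lfloor k/\tau\rfloor}$ on $L^\infty(\Pi)$. By Riesz–Thorin interpolation, its $L^2$ norm is at most $2\cdot2^{-\lfloor k/\tau\rfloor/2}$. These bounds sum to at most $14\tau$ over all integer lags. Expand the square and use $2ab\le a^2+b^2$. ∎

*Lemma 2.* The identity is the divergence theorem. The second moment of $\varphi^-$ is at most $\operatorname{Var}\varphi(x+\delta\mathbf h)$. The Poincaré inequality on the sphere bounds this variance by $\frac{\delta^2}{n-1}\mathbb E\|\nabla\varphi(x+\delta\mathbf h)\|^2$. ∎

*Lemma 3.* Let $\tilde w$ be the convolution of a unit eigenvector for $\lambda(\ell)$ with $\ell$ independent random signs. It is nonzero and has length $2\ell-1$. Also $\mathbb E\|\tilde w\|^2=\ell$ and $\mathbb E\mathcal V(\tilde w)=\ell\lambda(\ell)$.

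Since $\mathbb E\tilde w_t^2\le1$, Khintchine's inequality gives $\mathbb E|\tilde w_t|\ge\frac12\mathbb E\tilde w_t^2$. Thus $\mathbb E\|\tilde w\|_1\ge\ell/2$, and

$$\mathbb E\sqrt{\|\tilde w\|^2+\mathcal V(\tilde w)/\lambda(\ell)}\le\sqrt{2\ell}\le\frac3{\sqrt\ell}\,\mathbb E\|\tilde w\|_1 .$$

So some realization satisfies $\|\tilde w\|^2+\mathcal V(\tilde w)/\lambda(\ell)\le9\|\tilde w\|_1^2/\ell$. The concatenation $w=(\tilde w,-\tilde w)/(2\|\tilde w\|_1)$ is a pattern. It satisfies (5) because $\sqrt{\mathcal V}$ is a shift-invariant norm. ∎

*Lemma 4(a).* If $|\beta|\le1$ and $|1-\beta|\ge1/\tau$, then

$$D(X)\frac{1-\beta X}{1-\beta}=D(X)+\frac{\beta(1-X^\tau)}{\tau(1-\beta)}$$

has $\|\cdot\|_1$-norm at most $3$. Applying this to the $\beta_j$, and using $\|D\|_1=1$ and $\|D\|^2=1/\tau$, gives the norm bounds. Clearly $\chi(1)=1$. Applying it to the $\alpha_j$ gives, at $X=e^{\mathrm i\omega}$,

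$$|\chi(X)|^2=\frac{S(\omega)}{S(0)}\,|D(X)|^2\prod_j\Big|D(X)\frac{1-\alpha_jX}{1-\alpha_j}\Big|^2\le9^q\frac{S(\omega)}{S(0)} .$$

The bound on $\tilde p$ follows from $|p(e^{\mathrm i\omega})|^2=S(\omega)$.

*Lemma 4(b).* Let $\mathcal H$ map a square-summable sequence $(\eta_j)_{j\le\ell}$ to $((p*\eta)_t)_{t=1}^\ell$. Then $\mathcal H\mathcal H^*=\Gamma_\ell$. For $b\in\mathbb R^\ell$, the sequence $\eta=\mathcal H^*\Gamma_\ell^{-1}b$ satisfies $\mathcal H\eta=b$ and $\|\eta\|^2\le\|b\|^2/\lambda(\ell)$. Extend it by zero after time $\ell$.

The coefficients $p_j$ obey a linear recurrence of order $q$ for $j>q$. Hence the Hankel matrix $(p_{a+a'+1})_{a,a'\ge0}$ has rank at most $q$. Both linear maps
$$b\mapsto(\eta_j)_{j\le0},\qquad b\mapsto((p*\eta)_t)_{t>\ell}$$
factor through this matrix. Let $\mathcal A$ be their common kernel. For $b\in\mathcal A$, both $\eta$ and $p*\eta$ are supported in $\{1,\dots,\ell\}$.

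For an admissible sequence $b$, add the shifted solutions for its blocks. Their supports are disjoint, so the sum $\eta'$ satisfies $p*\eta'=b$ and $\|\eta'\|^2\le\|b\|^2/\lambda(\ell)$.

Finally, apply the causal filter $2^{q+1}\prod_j(1-\alpha_j^\tau X^\tau)^{-1}$ to $\eta'$ and keep the first $N$ entries. This filter has norm at most $2\cdot4^q$, since $|\alpha_j|^\tau\le1/e$. ∎

### C. Proof of Theorem 1

**Step 1: error of the estimate.** Fix $x$, and suppose first that the chains are stationary. Write $E_t=F_i(\cdot;\xi^t(i))-f_i$. Because $w$ is a pattern, (4) splits as

$$g=\underbrace{\tfrac n\delta f_i^-(\mathbf h)\mathbf h}_{\rm(I)}+\underbrace{\tfrac n\delta\mathbf h\sum_tw_tE_t^+(\mathbf h)}_{\rm(II)}+\underbrace{\tfrac n\delta\mathbf h\sum_t|w_t|E_t^-(\mathbf h)}_{\rm(III)} .$$

The terms (I) are independent across frames and nodes. By Lemma 2, their average has mean $\bar g:=\mathbb E\nabla f(x+\delta\mathbf u)$, which is within $L\delta$ of $\nabla f(x)$. Their second moments, averaged over nodes, are at most $2n[(\|\nabla f(x)\|+L\delta)^2+\zeta^2]$.

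The terms (II) are odd in $\mathbf h$. Given the chains, they are therefore independent and centered. Assumption 4, applied at $x\pm\delta\mathbf h$, bounds each second moment by $n^2\mathcal V(w)/\delta^2$.

For (III), fix $\mathbf h$ and apply either Jensen's inequality or Lemma 1. Averaging over $\mathbf h$ with Lemma 2 bounds the second moment by $2n\sigma^2\min\{1,14\tau\|w\|^2\}$.

Given the chains, the terms (III) are independent, with means $\sum_t|w_t|\,\mathbb E_{\mathbf u}\nabla E_t(x+\delta\mathbf u)$. These means are centered and independent across nodes. By Lemma 1, their average over all frames has second moment at most $14\tau\sigma^2\|w\|^2/(mJ)$.

Combining these bounds with (5) gives

$$\mathbb E\|\hat g-\bar g\|^2\le\frac C{mJ}\Big[n\big(\|\nabla f(x)\|^2+L^2\delta^2+\zeta^2\big)+\frac{n^2\lambda(\ell)}{\ell\delta^2}+\frac{\sigma^2(\tau+n\min\{\ell,\tau\})}{\ell}\Big].$$

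The choice of $J$ makes this at most $\frac1{64}(\|\nabla f(x)\|^2+L^2\delta^2)$. Therefore

$$\mathbb E\|\hat g-\nabla f(x)\|\le\tfrac18\|\nabla f(x)\|+\tfrac98L\delta. \tag{9}$$

**Step 2: descent.** Let $Y=\langle\nabla f(x),\hat g/\|\hat g\|\rangle$. Then $Y\ge\|\nabla f(x)\|-2\|\hat g-\nabla f(x)\|$. For stationary chains, (9) gives $\mathbb EY\ge\frac34\|\nabla f(x)\|-\frac94L\delta$.

In the actual run, condition on the past at the start of iteration $k$. After the waiting period, the joint law of the chains is within total variation distance $1/8$ of the stationary product law. Since $|Y|\le\|\nabla f(x^k)\|$, the expectation of $Y$ changes by at most $\frac14\|\nabla f(x^k)\|$. Smoothness now gives

$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\tfrac\delta2\mathbb E\|\nabla f(x^k)\|+\tfrac{11}4L\delta^2 .$$

Summing over $k$,
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2\Delta}{44K_\epsilon\delta}+\frac{11}2L\delta=\epsilon .$$

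An iteration takes at most $4\ell J+\tau\lceil\log_28m\rceil$ steps. Rounding $J$ up is harmless because $\ell\le\mathcal N(\ell)/n\le\mathcal N(\ell)/m$. This proves (6). Each average needs one pass up the tree and one pass down. ∎

### D. Proof of Theorem 2

The proof has five steps. Steps 1 and 2 construct the function and the noise. Step 3 bounds what can be learned about one key. Step 4 shows that the keys must be learned in order. Step 5 makes the chain finite.

**Step 1: the hard function.** Let $d=\lfloor n/2\rfloor$ and write $x=(x',y)\in\mathbb R^d\times\mathbb R^d$, ignoring one coordinate if $n$ is odd. Let $1\le K\le d$. Let $U=[u_1,\dots,u_K]$ have orthonormal columns, and let $V=[v_1,\dots,v_K]\in\mathbb R^{d\times K}$. The $v_k$ are the keys. Call $V$ *good* if its singular values lie in $[0.9,1.1]$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Put

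$$A(t)=\psi(t-3),\quad B(t)=\psi\big(\tfrac{t+3}6\big),\quad P(t)=\psi\big(\tfrac{t-1}4\big),\quad Q(t)=\psi(4t-1).$$

In any dimension, let $\rho(x)=\varphi(\|x\|)x/\|x\|$. Here $\varphi$ is smooth, $0\le\varphi'\le1$, $\varphi(t)=t$ on $[0,2]$, and $\varphi$ is constant on $[3,\infty)$. So $\rho$ is the identity on the ball of radius $2$, and $\|\rho\|\le3$, $\|\rho'\|\le1$, $\|\rho''\|\le C$.

For $z\in\mathbb R^K$ let $\phi_k(z)=A(z_{k-1})-A(z_k)$, with $A(z_0):=1$. Define

$$\begin{aligned}\mathcal F(z,y)={}&\tfrac12\|y\|^2-\langle\rho(y),V\rho(\phi(z))\rangle-\Lambda\sum_kP(z_k)\\&-\sum_{k<K}A(z_{k+1})B(z_k)-\gamma\sum_kQ(\langle v_k,\rho(y)\rangle)B(z_k),\end{aligned} \tag{10}$$

$$f(x)=\mathcal F(z(x),y)+\tfrac\mu2\|x'\|^2,\qquad z(x)=R\,U^\top\rho(x'/R).$$

The rotation and the radial truncation of $x'$ follow [16]. We call the terms of the last sum in (10) *gates*.

**Lemma 5.** *There are positive absolute constants $\Lambda,\gamma,\mu,L_0,R_0$ such that, for $R=R_0\sqrt K$ and good $V$:*

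*(a) $f$ is $L_0$-smooth and $f(0)-\inf f\le CK$;*

*(b) $\|\nabla f(x)\|\ge\mu$ whenever $z_K(x)\le1$.*

*Proof.* We first choose the constants. The derivative in $z_k$ of the second term of (10) is bounded by an absolute constant, and vanishes unless $z_k\in(3,4)$. The last three terms are nonincreasing in every $z_k$. Since $\min_{[2,4]}P'>0$, a large $\Lambda$ ensures

$$\partial_{z_k}\mathcal F\le0\ \text{ everywhere},\qquad\partial_{z_k}\mathcal F\le-1\ \text{ if }z_k\in[2,4]. \tag{11}$$

We have $|Q'(t)|\le C|t|$ and $\|V^\top\rho(y)\|\le3.3$. Hence the $y$-gradient of the sum of the gates has norm at most $C\gamma$. Choose $\gamma\le1/3$ so that this is at most $0.1$.

Put $B_0=\min\{1,\min_{[-2,2]}B'\}>0$ and $\mu=\gamma B_0/4<0.1$. Each $|\partial_{z_k}\mathcal F|$ is at most $C$, so we can choose $R_0$ with $\|\nabla_z\mathcal F\|+\mu\le\mu R$ everywhere.

(a) The maps $\phi$ and $\rho$ have first and second derivatives of bounded operator norm, and $\rho$ is bounded. So the second term of (10) has bounded Hessian. The next two terms have banded Hessians with bounded entries.

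As a function of $(z,s)$ with $s=V^\top\rho(y)$, the sum of the gates has a Hessian made of bounded $2\times2$ blocks. Its $s$-gradient is bounded, as shown above. Thus $\|\nabla^2\mathcal F\|\le C$.

The map $x'\mapsto z$ is $1$-Lipschitz with second derivative at most $C/R$, and $\|\nabla_z\mathcal F\|\le\mu R$. Hence $\|\nabla^2f\|\le L_0$. Finally, $f(0)=0$ and $f\ge-CK$.

(b) Suppose that $z_K\le1$ and $\|\nabla f(x)\|<\mu$. Then $\mu\|x'\|\le\|\nabla_z\mathcal F\|+\mu\le\mu R$, so $z=U^\top x'$ near $x$. The derivative along $u_k$ gives

$$\partial_{z_k}\mathcal F+\mu z_k>-\mu\qquad\text{for all }k. \tag{12}$$

By (11), this excludes $z_k\le-2$ and $z_k\in[2,4]$. Each coordinate is therefore *low* ($|z_k|<2$) or *high* ($z_k>4$).

If $z_k$ is low and $z_{k+1}$ is high, then $\partial_{z_k}\mathcal F\le-B_0\le-4\mu$, contradicting (12). Since $z_K$ is low, there is a $k\le K$ such that exactly $z_1,\dots,z_{k-1}$ are high. So $\phi(z)$ is the $k$th unit vector.

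The $y$-gradient now gives $\|y-\rho'(y)^\top v_k\|\le0.2$. It follows that $\|y\|\le1.3$, so $\rho$ is the identity near $y$ and $\|y-v_k\|\le0.2$. Thus $\langle v_k,\rho(y)\rangle\ge0.9\cdot0.7>1/2$, and $Q=1$ in the $k$th gate. This gives $\partial_{z_k}\mathcal F\le-\gamma B_0=-4\mu$, which again contradicts (12). ∎

Rescaling arguments and values leaves $K_\epsilon$, $\sigma/\epsilon$ and $L^2S/\epsilon^4$ unchanged. It therefore preserves the hypotheses and the conclusion of the theorem. We may assume that $L=L_0$ and $\epsilon=\mu/4$.

Take $K=\lfloor cK_\epsilon\rfloor$, with $c$ small enough that the gap in Lemma 5 is at most $\Delta$. Draw $U$ uniformly among orthonormal frames. Independently, draw $V$ with independent $N(0,1/d)$ entries. Since $d\ge CK$, the standard bound on the extreme singular values of a Gaussian matrix shows that $V$ is good with probability at least $0.9$.

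**Step 2: the noise.** At each node and each integer time, draw a standard Gaussian number $\eta_t$ and a standard Gaussian $d\times K$ matrix $\Theta_t$, all independent. We call these the *innovations*. The state $\xi^t$ lists the last $(q+1)\tau$ of them. Put

$$F(x;\xi^t)=f(x)+(\tilde p*\eta)_t-\langle\rho(y),G_t\,\rho(\phi(z))\rangle,\qquad G_t=\varsigma(\chi*\Theta)_t,\qquad\varsigma^2=\frac{c_0\tau\sigma^2}d. \tag{13}$$

By Lemma 4(a), the entries of $G_t$ are independent with variance at most $9^qc_0\sigma^2/d$. The gradient variance is thus at most $Cc_0\sigma^2(d+K)/d$. At a fixed $x$, the value noise has spectral density at most

$$\frac S4+81\varsigma^2\,9^q\frac S{S(0)}\le\Big(\frac14+Cc_0\Big)S,$$

by the hypothesis on $S(0)$. Fix $c_0$ so small that Assumptions 3 and 4 hold with $\sigma^2/2$ and $S/2$.

**Step 3: one key.** Let $N=\lfloor c_1\mathcal N_*/m\rfloor$, where $c_1$ is a small constant chosen below. Taking $C$ large in (7) ensures $N\ge\tau$ and $m\le c_1n$.

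**Lemma 6.** *Let $\bar v\in\mathbb R^d$, $\vartheta_{i,j}\in\mathbb R^d$ and $\eta_{i,j}\in\mathbb R$ be independent and standard Gaussian. For $i\le m$ and $1\le t\le N$, an observer adaptively chooses $a_{i,t}$ with $\|a_{i,t}\|\le3$ and sees*

$$\Big\langle a_{i,t},\frac{\bar v}{\sqrt d}+\varsigma\sum_j\chi_{t-j}\vartheta_{i,j}\Big\rangle+\sum_{j=1}^t\tilde p_{t-j}\eta_{i,j}. \tag{14}$$

*If $c_1$ is small enough, every vector $a$ with $\|a\|\le3$ computed from the observations satisfies*
$$\mathbb P\big(\langle a,\bar v\rangle>\sqrt d/4\big)\le Ce^{-cd}.$$

*Proof.* The observations are adaptively chosen linear functionals of a finite standard Gaussian vector $(\bar v,\vartheta,\eta)$. By induction on the observations, its posterior is Gaussian. The posterior covariance is the orthogonal projector onto the common kernel $\mathcal K$ of the realized functionals. Let $\Sigma\preceq I$ be the $\bar v$-block of this projector.

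If $\|e\|=1$ and $(e,\vartheta,\eta)\in\mathcal K$, projecting onto this one vector gives $e^\top\Sigma e\ge(1+\|\vartheta\|^2+\|\eta\|^2)^{-1}$. Hence

$$e^\top(I-\Sigma)e\le\|\vartheta\|^2+\|\eta\|^2. \tag{15}$$

We claim that, for every realized choice of the $a_{i,t}$,

$$\operatorname{tr}(I-\Sigma)\le Cc_1n. \tag{16}$$

*Choice of block length.* Let $\mathcal N_1(\ell)$ be the sum of the first two terms of $\mathcal N(\ell)$, and let $\mathcal N_2(\ell)$ be the third. Let $\ell^*$ be the least integer with $\mathcal N_2(\ell^*)\le\mathcal N_1(\ell^*)$. Then $\mathcal N_*\le2\mathcal N_1(\ell^*)$.

If $\ell^*>1$, take $\ell=\ell^*-1$ and $\lambda=\lambda(\ell)$, and use the admissible sequences of Lemma 4(b). Since $\mathcal N_1(\ell+1)\le2\mathcal N_1(\ell)$, we have $\mathcal N_2(\ell)>\mathcal N_1(\ell)\ge\mathcal N_*/4$.

If $\ell^*=1$, take $\ell=1$ and $\lambda=\infty$, and call only the zero sequence admissible.

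In both cases, admissibility imposes at most $2q+1$ linear conditions per block. An admissible $b$ can be cancelled by some $\eta$ with $\|\eta\|^2\le C\|b\|^2/\lambda$. Moreover,

$$\mathcal N_1(\ell)\ge\frac{\mathcal N_*}4,\qquad\frac{mN}{d\lambda}\le Cc_1n. \tag{17}$$

*Case 1: $n\ell\ge\mathcal N_*/8$.* Let $\mathcal E$ be the space of $e\in\mathbb R^d$ for which $(\langle a_{i,t},e\rangle)_t$ is admissible at every node. Its codimension is at most $(2q+1)m(N/\ell+1)\le Cc_1n$.

For $e\in\mathcal E$ there is $\eta$ with $(e,0,\eta)\in\mathcal K$ and
$$\|\eta\|^2\le\frac C{d\lambda}\sum_{i,t}\langle a_{i,t},e\rangle^2 .$$
Sum (15) over an orthonormal basis of $\mathcal E$, and use $I-\Sigma\preceq I$ on $\mathcal E^\perp$. With (17), this gives (16).

*Case 2: $n\ell<\mathcal N_*/8$.* By (17), $\sigma^2(\tau+n\min\{\ell,\tau\})\ge c\mathcal N_*$. In particular, $\varsigma>0$.

Let $\mathsf P_{i,j}$ be the orthogonal projector onto the space of $e$ for which $(\chi_{t-j}\langle a_{i,t},e\rangle)_t$ is admissible. This sequence meets at most $C(1+\tau/\ell)$ blocks. So

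$$\operatorname{rank}(I-\mathsf P_{i,j})\le r_0:=\min\{d,C(1+\tau/\ell)\},\qquad r_0\big(\tau+n\min\{\ell,\tau\}\big)\le Cn\tau .$$

Given $e$, set $\bar v=e$ and $\vartheta_{i,j}=-(I-\mathsf P_{i,j})e/(\varsigma\sqrt d)$. Since $\sum_j\chi_j=1$, the first term of (14) becomes

$$b_{i,t}(e)=\frac1{\sqrt d}\sum_j\chi_{t-j}\langle a_{i,t},\mathsf P_{i,j}e\rangle .$$

At each node this is a sum of admissible sequences. We can therefore choose $\eta$ to cancel it, so that $(e,\vartheta,\eta)\in\mathcal K$.

Now sum over an orthonormal basis of $\mathbb R^d$. We have $\sum_eb_{i,t}(e)^2\le9\|\chi\|_1^2/d$. At most $N+(q+1)\tau\le CN$ indices $j$ occur at each node. Thus (15) gives

$$\operatorname{tr}(I-\Sigma)\le\frac{CmN}{d\lambda}+\frac{CmNr_0}{\tau\sigma^2}\le Cc_1n+\frac{CmNn}{\mathcal N_*}\le Cc_1n .$$

This proves (16). Fix $c_1$ so that $\operatorname{tr}\Sigma\ge(1-\kappa)d$, where $\kappa=1/2000$.

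*From the trace to a tail bound.* We may assume that $d$ is large. Let $\hat v$ be the posterior mean. Given the observations, $\|\bar v-\hat v\|^2$ has mean at least $(1-\kappa)d$ and variance at most $2d$. By Chebyshev's inequality and symmetry, with conditional probability at least $1/4$ we have both
$$\|\bar v-\hat v\|^2\ge(1-2\kappa)d\qquad\text{and}\qquad\langle\hat v,\bar v-\hat v\rangle\ge0 .$$
Therefore

$$\mathbb P(\|\hat v\|^2\ge3\kappa d)\le4\,\mathbb P\big(\|\bar v\|^2\ge(1+\kappa)d\big)\le4e^{-cd}.$$

When $\|\hat v\|^2<3\kappa d$, we have $\langle a,\hat v\rangle\le\sqrt d/8$. Given the observations, $\langle a,\bar v-\hat v\rangle$ is centered Gaussian with variance at most $9$. It exceeds $\sqrt d/8$ with probability at most $e^{-cd}$. ∎

**Step 4: all keys.** Fix an algorithm that runs for $KN$ steps, and divide the steps into $K$ stages of length $N$. Treat the output as one more query of stage $K$.

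Let $F^{[k]}$ be obtained from (10) and (13) by setting $z_j=0$ and deleting the $j$th gate, for every $j\ge k$. By the definitions of $A$, $P$ and $Q$, we have $F(x;\xi)=F^{[k]}(x;\xi)$ whenever

$$z_j(x)\le1\quad\text{and}\quad\langle v_j,\rho(y)\rangle\le\tfrac14\qquad\text{for all }j\ge k. \tag{18}$$

Consider the *ideal run*, in which queries of stage $k$ are answered by $F^{[k]}$. In $F^{[k]}$, the coordinates $\phi_j$ with $j>k$ vanish. So a query of stage $k$ depends on $(U,V)$ only through $u_1,\dots,u_{k-1}$ and $v_1,\dots,v_k$. There are three ways for it to violate (18).

- *The condition on $z_j$, for $j\ge k$.* Given $u_1,\dots,u_{k-1}$ and the query, $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Since $\|R\rho(x'/R)\|\le3R$, the spherical cap bound gives $\mathbb P(z_j>1)\le e^{-cd/K}$.

- *The condition on $v_j$, for $j>k$.* This key is independent of the query, so the probability is at most $e^{-cd}$.

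- *The condition on $v_k$.* Condition on the algorithm's randomness, on $U$, on all columns of $V$ and of the $\Theta_t$ except the $k$th, and on all $\eta_t$ before stage $k$. This fixes the run before stage $k$. Up to known terms, the answers in stage $k$ have the form (14), with $\bar v=\sqrt d\,v_k$ and $a_{i,t}=-\rho(\phi)_k\,\rho(y)$. The $\vartheta_{i,j}$ are the $k$th columns of the $\Theta_j$, which no earlier answer involves. Since $|\rho(\phi)_k|\le1$, Lemma 6 bounds the probability by $Ce^{-cd}$.

There are at most $2\mathcal N_*K^2$ pairs of a query and an index $j$. By (7) and a union bound, all queries of the ideal run satisfy (18) with probability at least $0.9$. On this event, induction over the queries shows that the real and ideal runs coincide. In particular, $z_K(\hat x)\le1$.

**Step 5: a finite chain.** Draw a table of $M$ independent standard Gaussian vectors in $\mathbb R^{1+dK}$. Generate each innovation by choosing a uniform entry of the table and a uniform sign. Let the state be the last $(q+1)\tau$ signed indices. This chain is finite, irreducible and aperiodic, and it is exactly uniform after $(q+1)\tau$ steps. Start it from the uniform distribution at every node.

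For each table, the innovations are centered, so $\mathbb EF=f$. As $M\to\infty$, their covariance is at most $2I$ with probability tending to one. Since the noise is linear in the innovations, the slack in Step 2 then gives Assumptions 3 and 4.

Also with probability tending to one, no index is used twice during the run. Conditional on this, and averaged over the table, the innovations have exactly the law of Step 2.

For large $M$, then, with probability at least $1/2$ the matrix $V$ is good, the instance satisfies all assumptions, and $z_K(\hat x)\le1$. So there is a fixed valid instance with good $V$ on which $z_K(\hat x)\le1$ with probability at least $1/2$. On it, Lemma 5 gives
$$\mathbb E\|\nabla f(\hat x)\|\ge\mu/2>\epsilon .$$
Since $KN\ge cK_\epsilon\mathcal N_*/m$, this proves (8). ∎

### E. Proof of Corollary 1

Fix $\ell$ with $\lambda(\ell)\le2s_*$. For small $\epsilon$, the term $n^2L^2\lambda(\ell)/\epsilon^4$ dominates (6), uniformly in $n$. This gives the upper bound.

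For the lower bound, apply Theorem 2 with $q=0$, $\tau=1$, $\sigma=0$ and the constant spectrum $s_*\le S$. These instances belong to the given class. Here $\mathcal N_*=n+n^2L^2s_*/\epsilon^4$, so (7) holds for small $\epsilon$ and $n\ge CK_\epsilon\ln K_\epsilon$. ∎

### F. Proof of Proposition 1

For the upper bound, let a frame be one step, in which both $x\pm\delta\mathbf h$ are evaluated with weights $\pm\frac12$. In the proof of Theorem 1, term (II) vanishes and term (III) has the single weight $1$. The error bound becomes

$$\frac C{mJ}\big[n(\|\nabla f(x)\|^2+L^2\delta^2+\zeta^2)+(n+\tau)\sigma^2\big].$$

This gives (9), and the descent step is unchanged.

For the lower bound, repeat the proof of Theorem 2 with $q=0$, $\tilde p=0$, $\chi=D$, and $\mathcal N_{\rm two}$ in place of $\mathcal N_*$. There is no spectrum to check in Step 2. In Lemma 6 there are now two probes per node and step. Take $\ell=1$ and $\lambda=\infty$, and let admissibility require both entries at each step to vanish. This imposes two conditions per block, and $\mathcal N_1(1)=\mathcal N_{\rm two}$. Both cases of (16) follow as before, as do Steps 4 and 5 with twice as many queries. ∎

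## VIII. Conclusions

With one function value per sample, dependence has two opposite effects: it slows the averaging of gradients, and it lets value noise cancel. Formula (3) gives their optimal balance. In this setting a Markov trajectory can be polynomially more useful than the same number of independent samples.

Several questions remain open. The lower bound requires dimension at least of order $K_\epsilon\ln K_\epsilon$, and its constants depend on the order of the spectrum. It is a worst-case bound over chains with given $\tau$ and $S$, so a particular chain may be easier. The hard losses are individually $L$-smooth when $\sigma=0$, but not in general, so individual smoothness might reduce the terms containing $\sigma$. Finally, Algorithm 1 chooses its pattern from a known bound $S$, and it would be useful to learn the pattern during the run.
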